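\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,fullpage,hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\pk}{\mathit{pk}}
\DeclareMathOperator{\dd}{\mathit{dd}}
\DeclareMathOperator{\wpk}{\mathit{wpk}}
\DeclareMathOperator{\wdd}{\mathit{wdd}}

\begin{document}

\title{Peak heights modulo $k$ and double descents on $k$-Dyck paths\\ as row sums of a matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Burstein's theorem that, on $k$-Dyck paths of a given length, the numbers of non-rightmost peaks at each height modulo $k$ and the number of double descents have a symmetric joint distribution. We write a path as a $0$--$1$ matrix whose row sums are these statistics. The matrices that occur are characterized by their column sums, so their rows can be permuted freely. The same matrices yield the product formula for the distribution and the extensions to paths with level steps and to ballot paths.
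\end{abstract}

\section{Introduction} \label{sec:intro}

Fix an integer $k\ge 1$. A word in the \emph{up-step} $u=(1,1)$ and the \emph{down-step} $d=(1,-k)$ describes a lattice path starting at the origin. It is a \emph{$k$-Dyck path} of \emph{down-size} $n$ if it has $kn$ up-steps and $n$ down-steps and never goes below the $x$-axis. The vertex in the middle of a block $ud$, $du$, or $dd$ is called a \emph{peak}, a \emph{valley}, or a \emph{double descent}, respectively. The \emph{height} of a vertex is its second coordinate.

Burstein \cite{Burstein} sorted the non-rightmost peaks of a $k$-Dyck path by height modulo $k$, and proved that the resulting $k$ counts and the number of double descents have a symmetric joint distribution. This extends a result of Deutsch \cite{Deutsch} for $k=1$. Burstein's proof, the only earlier one known to us, uses two decompositions of a path. The first defines a cyclic shift of subpaths, which compensates for the change in peak heights when a path is lifted. The second, combined with powers of this shift, defines a recursive bijection to $(k+1)$-ary trees, whose subtrees are then permuted. Our proof needs no recursion, shifts, trees, or generating functions. We record in a matrix which steps are followed by a down-step, and permute the rows.

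We build on two known ideas. The first is the description of a Dyck path by the partial sums of its ascent and descent lengths, which Callan \cite[Section 3]{Callan} calls the ascent-descent code. For $k=1$, our matrix is essentially the classical pair of nonintersecting paths associated with a Dyck path, and exchanging its rows is the involution of Kreweras \cite{Kreweras} and Lalanne \cite{Lalanne}; see \cite[Sections 5 and 6]{Callan}. The second is that height modulo $k$ depends only on the number of preceding up-steps. Heuberger, Selkirk, and Wagner \cite[Lemma 1 of the arXiv version]{HSW} used this to prove a related symmetry for heights of down-steps, by sliding whole runs of down-steps between residue classes. Their maps keep the runs intact, so they do not exchange peaks with double descents. What we add is an arrangement of the code in $k+1$ rows in which the double descents play the same role as each residue class of peaks.

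Section \ref{sec:main} contains the proof, followed by the enumeration formula and the correspondence with trees. In Section \ref{sec:ext} we deduce the symmetry theorems of \cite{Burstein} for paths with level steps and for ballot paths.

\section{Main results} \label{sec:main}

Write $\mathcal{P}^k_n$ for the set of $k$-Dyck paths of down-size $n$, and $[a,b]$ for the set of integers from $a$ to $b$. For $P\in\mathcal{P}^k_n$ and $i\in[0,k-1]$, let $\pk_i(P)$ count the peaks of $P$, other than the rightmost one, whose height is congruent to $i$ modulo $k$. Let $\dd(P)$ count the double descents of $P$.

\begin{theorem}[Burstein {\cite[Theorem 2.1]{Burstein}}] \label{thm:main}
For all $k\ge 1$ and $n\ge 0$, the distribution of $(\pk_0,\dots,\pk_{k-1},\dd)$ on $\mathcal{P}^k_n$ is invariant under all permutations of the $k+1$ coordinates.
\end{theorem}

All the statistics vanish when $n=0$, so assume that $n\ge 1$. Let $\mathcal{W}$ be the set of all words with $kn$ up-steps and $n$ down-steps that begin with $u$ and end with $d$. Thus $\mathcal{P}^k_n\subseteq\mathcal{W}$.

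\begin{definition} \label{def:matrix}
Given $P\in\mathcal{W}$, let $u_s$ be its $s$-th up-step and $d_t$ its $t$-th down-step. Arrange all steps except $u_{kn}$ and $d_n$ in a table with rows $0,\dots,k$ and columns $0,\dots,n-1$:
\[
\begin{pmatrix}
\ast    & u_k      & u_{2k}   & \cdots & u_{k(n-1)}\\
u_1     & u_{k+1}  & u_{2k+1} & \cdots & u_{k(n-1)+1}\\
\vdots  & \vdots   & \vdots   &        & \vdots\\
u_{k-1} & u_{2k-1} & u_{3k-1} & \cdots & u_{kn-1}\\
\ast    & d_1      & d_2      & \cdots & d_{n-1}
\end{pmatrix}.
\]
The matrix $M(P)$ has a $1$ in place of each step that is immediately followed by a down-step in $P$. It has a $0$ in every other cell, including the two starred cells.
\end{definition}

Call a $(k+1)\times n$ matrix of zeros and ones \emph{admissible} if it has $n-1$ ones in total and, for each $j\in[0,n-1]$, at most $j$ ones in columns $0,\dots,j$ together.

\begin{lemma} \label{lem:matrix}
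The map $M$ is a bijection from $\mathcal{P}^k_n$ onto the set of admissible matrices. For $P\in\mathcal{P}^k_n$, the row sums of $M(P)$ are $\pk_0(P),\dots,\pk_{k-1}(P),\dd(P)$, in this order.
\end{lemma}

\begin{proof}
The step $u_s$ ends at a height congruent to $s$ modulo $k$. Of the two steps missing from the table, $u_{kn}$ ends at the rightmost peak and $d_n$ ends the path. This gives the row sums.

Suppose that $P\in\mathcal{W}$ has $p$ valleys, and that the $h$-th valley is preceded by a total of $s_h$ up-steps and $t_h$ down-steps. Then
\[
P=u^{s_1}d^{t_1}\,u^{s_2-s_1}d^{t_2-t_1}\cdots u^{kn-s_p}d^{n-t_p},
\]
or $P=u^{kn}d^n$ if $p=0$. So the words in $\mathcal{W}$ correspond bijectively to the pairs of sets
\[
S=\{s_1<\dots<s_p\}\subseteq[1,kn-1], \qquad T=\{t_1<\dots<t_p\}\subseteq[1,n-1]
\]
of equal size. The ones of $M(P)$ mark the steps $u_s$ with $s\in S$ and the steps $d_t$ with $t\in[1,n-1]\setminus T$, and the condition $|S|=|T|$ says exactly that there are $n-1$ ones. Hence $M$ is a bijection from $\mathcal{W}$ onto the $0$--$1$ matrices with $n-1$ ones, none of them in a starred cell. Every admissible matrix is of this kind, since its column $0$ is zero.

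It remains to show that $M(P)$ is admissible if and only if $P\in\mathcal{P}^k_n$. The number of ones in columns $0,\dots,j$ is
\[
\bigl|\{h:\lfloor s_h/k\rfloor\le j\}\bigr|+j-\bigl|\{h:t_h\le j\}\bigr|.
\]
Both sets here are initial segments of $[1,p]$, so this number is at most $j$ if and only if the first set is contained in the second. The containment holds for all $j\in[0,n-1]$ if and only if $t_h\le\lfloor s_h/k\rfloor$ for all $h$, that is, $s_h-kt_h\ge 0$ for all $h$. As $s_h-kt_h$ is the height of the $h$-th valley, this says that $P$ never goes below the $x$-axis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Admissibility depends only on column sums. Thus any permutation of the rows is a bijection on admissible matrices, and it permutes their row sums in the same way. Now apply Lemma \ref{lem:matrix}.
\end{proof}

For a permutation $\sigma$ of $[0,k]$, we write $\sigma P$ for the $k$-Dyck path whose matrix is obtained from $M(P)$ by moving each row $i$ to position $\sigma(i)$.

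\begin{example}
Let $k=2$, $n=4$, and $P=uuduuududuud$. Then $S=\{2,5,6\}$ and $T=\{1,2,3\}$. If $\sigma$ exchanges $0$ and $2$, then
\[
M(P)=\begin{pmatrix}0&1&0&1\\0&0&1&0\\0&0&0&0\end{pmatrix},
\qquad
M(\sigma P)=\begin{pmatrix}0&0&0&0\\0&0&1&0\\0&1&0&1\end{pmatrix}.
\]
The second matrix has $S=\{5\}$ and $T=\{2\}$, so $\sigma P=uuuuudduuudd$. The value of $(\pk_0,\pk_1,\dd)$ changes from $(2,1,0)$ to $(0,1,2)$.
\end{example}

Standard arguments applied to the columns recover two more results of \cite{Burstein}. The first was obtained there by Lagrange inversion.

\begin{corollary} \label{cor:count}
Let $n\ge 1$, and let $r_0,\dots,r_k$ be nonnegative integers with sum $n-1$. Then $(\pk_0,\dots,\pk_{k-1},\dd)$ takes the value $(r_0,\dots,r_k)$ on exactly
\[
\frac{1}{n}\prod_{i=0}^{k}\binom{n}{r_i}
\]
paths in $\mathcal{P}^k_n$.
\end{corollary}

\begin{proof}
We use the cycle lemma in Raney's form \cite[Section 7.5]{GKP}: if a sequence of $n$ integers has sum $1$, then exactly one of its $n$ cyclic shifts has all partial sums positive. There are $\prod_i\binom{n}{r_i}$ matrices of zeros and ones with $n$ columns and row sums $r_0,\dots,r_k$. If such a matrix has column sums $b_0,\dots,b_{n-1}$, then the sequence $(1-b_0,\dots,1-b_{n-1})$ has sum $1$, and the matrix is admissible if and only if all partial sums of this sequence are positive. So each of these matrices arises in exactly one way from an admissible one by one of the $n$ cyclic shifts of columns.
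\end{proof}

A \emph{$(k+1)$-ary tree} is a rooted tree in which the children of each vertex occupy distinct positions in $[1,k+1]$. Let $e_i$ count the vertices that are children in position $i$. For the enumeration of trees by these statistics, see Cigler \cite{Cigler} and Prodinger \cite{Prodinger}.

\begin{corollary} \label{cor:trees}
For $n\ge 1$, the distribution of $(\pk_0,\dots,\pk_{k-1},\dd)$ on $\mathcal{P}^k_n$ equals that of $(e_1,\dots,e_{k+1})$ on $(k+1)$-ary trees with $n$ vertices.
\end{corollary}

\begin{proof}
We use the breadth-first version of the classical {\L}ukasiewicz code. List the vertices of a tree as $v_1,\dots,v_n$, level by level and from left to right. Form the $0$--$1$ matrix with a $1$ in row $i$ and column $n-h$ exactly when $v_h$ has a child in position $i+1$. It has $n-1$ ones and row sums $e_1,\dots,e_{k+1}$.

Conversely, given a matrix with $n-1$ ones, start from a root $v_1$ and attach the prescribed children to $v_1,v_2,\dots$ in turn, numbering vertices as they are created. This yields a tree on $n$ vertices if and only if $v_{h+1}$ exists after $h$ stages for each $h\in[1,n-1]$. Equivalently, the last $h$ columns contain at least $h$ ones, so that columns $0,\dots,n-1-h$ contain at most $n-1-h$. Thus trees also correspond bijectively to admissible matrices.
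\end{proof}

\section{Extensions and generalizations} \label{sec:ext}

\subsection{Paths with level steps} \label{subsec:level}

Let $A$ be a set of positive integers. For each $a\in A$, allow also a \emph{level step} $(a,0)$ in any of $c_a$ colors. A \emph{$(k,A,c)$-path} is a path with up, down, and level steps that starts at the origin, ends on the $x$-axis, and never goes below it. Its \emph{length} is the first coordinate of its endpoint.

A \emph{weak peak} is a vertex that starts a down-step or a level step, and that either ends an up-step or is the origin. A \emph{weak double descent} is a vertex that ends a down-step or a level step, and that starts a down-step. Let $\wpk_i$ count the non-rightmost weak peaks at heights congruent to $i$ modulo $k$, and let $\wdd$ count the weak double descents.

\begin{theorem}[Burstein {\cite[Theorem 3.1]{Burstein}}] \label{thm:level}
The distribution of $(\wpk_0,\dots,\wpk_{k-1},\wdd)$ on $(k,A,c)$-paths of a given length is invariant under all permutations of the coordinates.
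\end{theorem}

\begin{proof}
All the statistics vanish on paths with only level steps. Any other path arises uniquely from some $P\in\mathcal{P}^k_n$, $n\ge 1$, by inserting a possibly empty block of level steps at each vertex. Let $r_0,\dots,r_k$ be the row sums of $M(P)$. We sort the vertices of $P$ by the effect of inserting a nonempty block.
\begin{itemize}
\item A vertex has \emph{type $i\in[0,k-1]$} if it is the origin or the middle of a block $uu$, and its height is congruent to $i$ modulo $k$. Insertion there adds $1$ to $\wpk_i$. Regard the origin as the end of $u_0$. Then these vertices are the non-peaks among the ends of $u_i,u_{k+i},\dots,u_{k(n-1)+i}$, so there are $n-r_i$ of them.
\item A vertex has \emph{type $k$} if it is a peak. Insertion there adds $1$ to $\wdd$. Each down-step starts at a peak or a double descent, so there are $n-r_k$ such vertices.
\item The remaining $n$ vertices, the ends of the down-steps, are \emph{neutral}. Insertion there changes none of the statistics.
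\end{itemize}
Hence $\sigma P$ has as many vertices of type $\sigma(i)$ as $P$ has of type $i$. For each $i$, move the blocks at the vertices of type $i$ in $P$ to the vertices of type $\sigma(i)$ in $\sigma P$, keeping their left-to-right order (empty blocks included). Do the same for the neutral vertices. This map preserves length and down-size, and permutes the statistics according to $\sigma$. Its inverse is the same construction for $\sigma^{-1}$.
\end{proof}

\subsection{Ballot paths} \label{subsec:ballot}

Let $m=\ell k+r$, where $\ell\ge 0$ and $r\in[0,k-1]$. A \emph{$(k,m)$-ballot path} of down-size $n\ge 0$ starts at the origin, has $kn+m$ up-steps and $n$ down-steps, and never goes below the $x$-axis. Let $\pk^*_i$ count all peaks at heights congruent to $i$ modulo $k$, the rightmost one included. When level steps are allowed, define $\wpk^*_i$ in the same way using weak peaks.

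\begin{theorem}[Burstein {\cite[Section 3.2]{Burstein}}] \label{thm:ballot}
The distribution of $(\pk^*_0,\dots,\pk^*_{k-1})$ on $(k,m)$-ballot paths of down-size $n$ is invariant under all permutations of the indices that preserve the sets $[0,r]$ and $[r+1,k-1]$. The same holds for $(\wpk^*_0,\dots,\wpk^*_{k-1})$ on such paths with level steps, of any given down-size and length.
\end{theorem}

\begin{proof}
Append $u^{k-r}d^{\ell+1}$ to each ballot path. This is a bijection onto the $k$-Dyck paths of down-size $n+\ell+1$ with this suffix, and it turns the peaks of a ballot path into the non-rightmost peaks of its image. A $k$-Dyck path has this suffix if and only if its last $k-r$ up-steps are consecutive and its final run of down-steps has length exactly $\ell+1$. In terms of its matrix, this means that each of the rows $r+1,\dots,k-1$ ends with a $0$, and that row $k$ ends with a $0$ followed by $\ell$ ones. These conditions are preserved by every $\sigma$ that fixes $k$ and preserves $[0,r]$ and $[r+1,k-1]$. This proves the first claim.

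For paths with level steps, append the same suffix and apply the map from the proof of Theorem \ref{thm:level}. In the underlying $k$-Dyck path, the appended vertices are the last vertex of each of the types $r+1,\dots,k$ and the last $\ell+1$ neutral vertices. For $\sigma$ as above, the map therefore sends appended vertices to appended vertices. Their blocks stay empty, so the suffix can be removed again.
\end{proof}

\bigskip

Burstein ends \cite{Burstein} by asking for analogues for paths that may go below the $x$-axis. For \emph{bridges}, which are arbitrary words with $kn$ up-steps and $n$ down-steps, one is obtained by adjusting the statistics at the two ends of the path. Let $\dd^*$ count the down-steps not immediately preceded by an up-step. A bridge is determined by the sets $\{s_1<\dots<s_p\}\subseteq[1,kn]$ and $\{t_1<\dots<t_p\}\subseteq[1,n]$ of indices of the up-steps and down-steps in its blocks $ud$. Indeed, it equals
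\[
d^{t_1-1}\,u^{s_1}d^{t_2-t_1}\cdots u^{s_p-s_{p-1}}d^{n+1-t_p}\,u^{kn-s_p},
\]
or $d^nu^{kn}$ if $p=0$, and any two sets of equal size occur. Choose the first set one residue class at a time, and the second by its complement. This shows that, for $r_0+\dots+r_k=n$, exactly $\prod_{i=0}^{k}\binom{n}{r_i}$ bridges satisfy $(\pk^*_0,\dots,\pk^*_{k-1},\dd^*)=(r_0,\dots,r_k)$. So this distribution is symmetric as well.

\end{document}
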